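\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Recovery Guarantee for Distributed-OMP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amiraz, Krauthgamer and Nadler showed that a voting scheme built on orthogonal matching pursuit (\texttt{OMP}) finds the support of a sparse regression vector even when the signal is too weak for any one machine. We give a short and elementary proof of their theorem. Its main step is a reflection in a hyperplane, which compares the probability of a wrong vote directly with that of a correct one. This removes the need for a lower-tail bound on the maximum of correlated Gaussians, and for any Gaussian comparison or correlation inequality. The proof also gives a stronger statement: for designs of small coherence $\mu$ in high dimension, the required signal-to-noise ratio drops from order $\mu$ to order $\mu^2$.
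\end{abstract}

\section{INTRODUCTION}

In sparse linear regression one observes samples of
\begin{equation}\label{eq:model}
y=x^\top\theta+\sigma\xi ,
\end{equation}
where $x\in\R^d$, the noise $\xi$ is standard normal, $\sigma>0$, and the unknown vector $\theta\in\R^d$ has only $K$ nonzero entries. A basic task is to locate these entries. A fast greedy method for it is \texttt{OMP}, which is well understood on a single machine when the columns of the design are nearly orthogonal \citep{tropp,benhaim}.

Suppose now that the samples are divided among $M$ machines, each of which can send only a few bits to a fusion center. The machines may then vote on which variables belong to the support. \citet{wimalajeewa} analyzed voting with \texttt{OMP} for random designs without noise, and \citet{fonseca} analyzed voting with the debiased Lasso. \citet{akr} treated \texttt{OMP} with noise and deterministic designs. Their main theorem says that a scheme called Distributed Joint OMP (\texttt{DJ-OMP}) succeeds at signal-to-noise ratios (SNRs) far below what one machine needs.

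The difficulty is that the machines may share a design, and so may all favor the same wrong variable. \citet{akr} rule this out by showing that a wrong variable must clear a high bar, set by the other wrong variables. To locate the bar they use the lower-tail bound of \citet{lopes} for maxima of correlated Gaussians. We are not aware of another proof of their theorem.

Our contribution is a proof that needs no lower bound on this bar. Take a response vector for which a machine votes for a wrong index $j$. We reflect it in a hyperplane, so that a support index $k$ takes over the role of $j$ while all other scores barely move. Whatever bar $j$ cleared before, $k$ clears now. Moreover, the reflected response is much more likely than the original one. Hence votes for $j$ are much rarer than votes for the support.

Sections \ref{sec:setup} and \ref{sec:scheme} describe the problem and the scheme. Section \ref{sec:theory} states the guarantee of \citet{akr} as Theorem \ref{thm:akr}, followed by the stronger Theorem \ref{thm:main}. Section \ref{sec:disc} is a brief discussion. Appendix \ref{app:proofs} contains self-contained proofs.

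\paragraph{Notation}
We write $[d]=\{1,\dots,d\}$ and $x_+=\max(x,0)$. Norms are Euclidean, and $\log$ is the natural logarithm. The standard normal density is $\phi$, and $\Phi^c(x)=\int_x^\infty\phi$.

\section{PROBLEM SETUP}\label{sec:setup}

Machine $m\in[M]$ has a deterministic matrix $X^{(m)}\in\R^{n\times d}$ with nonzero columns $x_i^{(m)}$, and observes
\[
y^{(m)}=X^{(m)}\theta+\sigma\xi^{(m)} .
\]
The vectors $\xi^{(m)}\sim\mathcal N(0,I_n)$ are independent. No relation between the matrices is assumed. The center knows $K\ge1$ and must output the support $\cS=\{i:\theta_i\ne0\}$. We denote the normalized columns and the matching coefficients by
\[
\tilde x_i^{(m)}=x_i^{(m)}/\norm{x_i^{(m)}},\qquad
\tilde\theta_i^{(m)}=\norm{x_i^{(m)}}\,\theta_i .
\]

\section{THE DISTRIBUTED OMP SCHEME}\label{sec:scheme}

For $s\subset[d]$, let $P_s^{(m)}$ be the orthogonal projection onto the span of the columns of $X^{(m)}$ indexed by $s$. \texttt{DJ-OMP} starts from $s=\emptyset$, performs the following round $K$ times, and outputs $s$.
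\begin{enumerate}
\item Every machine $m$ runs one step of \texttt{OMP} from the set $s$. That is, it votes for
\[
j^{(m)}(s)=\arg\max_{i\notin s}\,
\bigl|\ip{\tilde x_i^{(m)}}{(I-P_s^{(m)})y^{(m)}}\bigr| .
\]
\item The center appends to $s$ an index with the largest number of votes, and announces it to the machines.
\end{enumerate}
Ties are broken arbitrarily. In total, a machine communicates $O(K\log d)$ bits.

\section{THEORETICAL RESULTS}\label{sec:theory}

We first recall the two parameters in which the guarantee is expressed.

\paragraph{Coherence Condition.}
Let $\mu=\max_m\max_{i\ne j}|\ip{\tilde x_i^{(m)}}{\tilde x_j^{(m)}}|$, which is denoted $\mu_{\max}$ by \citet{akr}. Their mutual incoherence condition, called max-MIP, is
\begin{equation}\label{eq:mip}
\Delta:=1-(2K-1)\mu>0 .
\end{equation}
We use the abbreviations
\begin{gather*}
\delta=\frac{(K-1)\mu^2}{1-(K-2)\mu},\qquad
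\nu=\mu+\delta,\qquad
\gamma=(1-\mu)\sqrt{1-\delta},\\
\beta=\frac{2K\mu}{\Delta},\qquad
\ell_-=\sqrt{2-2\nu-2\delta},\qquad
\ell_+=\sqrt{2+2\nu}.
\end{gather*}
By \eqref{eq:mip} we have $1-(K-2)\mu>(K+1)\mu$, so $\delta\le\frac{K-1}{K+1}\mu$. Consequently,
\begin{equation}\label{eq:basic}
\delta\le\nu/2,\qquad \nu\le K\mu<1,\qquad
\sqrt{2\Delta}\le\ell_-\le\sqrt2\le\ell_+\le2 .
\end{equation}

\paragraph{SNR.}
Let $\tilde\theta_{\min}>0$ satisfy $|\tilde\theta_k^{(m)}|\ge\tilde\theta_{\min}$ for all $k\in\cS$ and $m\in[M]$. The SNR is
\[
r=\frac{(\Delta\,\tilde\theta_{\min})^2}{2\sigma^2\log d}.
\]
The single-machine guarantee of \citet{benhaim} requires $r>1$. The interesting range is thus $r<1$, although the results below do not assume it.

\subsection{Support Recovery Guarantee}

The following are the three assumptions of \citet{akr}, written with our abbreviations. The first concerns the number of machines, and the second introduces an auxiliary parameter.

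\begin{assumption}\label{as:M}
$\displaystyle M\ge K\left\lceil
\frac{16\log d}{\Phi^c\bigl((1-\sqrt r)\sqrt{2\log d}/\gamma\bigr)}\right\rceil$.
\end{assumption}

\begin{assumption}\label{as:eps}
$\displaystyle \frac{\sqrt\nu}{1+\sqrt\nu}<\epsilon<1$.
\end{assumption}

The third bounds the SNR from below. Put $Q_0=\log(88\sqrt2K)/\log d$ and
\[
Q_1=\frac{1-\gamma\bigl((1-\epsilon)\sqrt{1-\mu}-\sqrt{Q_0}\bigr)}{1-\beta\gamma},
\qquad
Q_2=\frac{\ell_+\bigl(1+\gamma\sqrt{Q_0}\bigr)}{\gamma+\ell_+}.
\]

\begin{assumption}\label{as:r}
If $(4K-1)\mu-2K\mu^2\ge1$, then $\sqrt r\ge Q_2$. Otherwise, $\sqrt r\ge\min(Q_1,Q_2)$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem 4.1]{akr}}]\label{thm:akr}
Suppose that \eqref{eq:mip} and Assumptions \ref{as:M}--\ref{as:r} hold, and that $d\ge d_0(\epsilon)$. Then \texttt{DJ-OMP} outputs $\cS$ with probability at least $1-2^{K+1}/d$.
\end{theorem}

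In our proof, $d_0$ depends on $\epsilon$ alone. We derive Theorem \ref{thm:akr} from the next result, which has no auxiliary parameter.

\begin{theorem}\label{thm:main}
Let $d\ge4$ and $\kappa=\min(\ell_+,\,5\nu/\ell_-)$. Suppose that \eqref{eq:mip} and Assumption \ref{as:M} hold, and that
\begin{equation}\label{eq:snr}
\sqrt r\ge4\sqrt{Q_0}
\qquad\text{and}\qquad
\sqrt r\ge\kappa\left(\frac{(1-\sqrt r)_+}{\gamma}+\sqrt{Q_0}\right).
\end{equation}
Then \texttt{DJ-OMP} outputs $\cS$ with probability at least $1-2^{K}/d$.
\end{theorem}

To see what is gained, let $\mu\le0.1$. Since $\delta\le\mu$, we have $\nu\le2\mu$, $\ell_-^2\ge1.4$ and $\gamma\ge0.9^{3/2}$, so that $\kappa/\gamma\le10\mu$. Hence \eqref{eq:snr} holds whenever
\[
\sqrt r\ge10\mu+4\sqrt{Q_0}.
\]
For fixed $K$, the term $Q_0$ vanishes as $d\to\infty$, and an SNR of order $\mu^2$ suffices. In contrast, Assumptions \ref{as:eps} and \ref{as:r} force $r\ge\mu/4$.

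\begin{remark}
Our lemmas concern one machine at a time. Both theorems therefore allow each machine its own regression vector, provided that these vectors have the same support and obey the same bound $\tilde\theta_{\min}$. \citet{akr} note this extension for their result.
\end{remark}

\paragraph{Related Works.}
We keep three ideas from \citet{akr}: a union bound over fixed input sets, averaging over the support indices, and splitting the noise in two to bound the probability of a correct vote from below. The bounds on projected columns in Eq.\ \eqref{eq:gram} are known from \citet{herzet}, and we reprove them in a few lines.

The new step is the treatment of wrong votes in Lemma \ref{lem:wrong}. It is modeled on the classical argument in ranking and selection that interchanges two observations and compares likelihoods \citep{bahadur,eaton}. That argument needs permutation symmetry. Symmetry among the wrong variables also underlies the analyses of \citet{wimalajeewa} and, for orthogonal designs, \citet{akrmeans}. Our designs have no such symmetry. We make up for it by shifting the mirror toward the mean of the response, which creates a margin that absorbs the correlations.

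Compared with the original proof, we do not use the theorem of \citet{lopes}, or Slepian's lemma on which it rests, or the inequality of \citet{sidak}. The only Gaussian tail estimates we need are $\Phi^c(x)\le\phi(x)/x$ and a shift of the variable of integration. Since wrong votes are compared directly with correct ones, we also need no vote threshold, no local SNR for each machine, and no reduction to the smallest allowed $M$.

\section{DISCUSSION}\label{sec:disc}

A plurality vote succeeds when correct votes are numerous enough and each wrong vote is rare relative to them. Bounding this ratio directly is easier than estimating the probability of a wrong vote. It is also more accurate. In the original argument, the loss of order $\sqrt\mu$ in $\sqrt r$ comes from rare downward fluctuations of the largest competing score. Such fluctuations help a correct index as well as a wrong one, and the reflection takes this into account.

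We have not optimized constants, and our explicit value of $d_0(\epsilon)$ is very large. We also do not address whether the order $\mu^2$ is necessary for \texttt{DJ-OMP}.

\appendix
\section{PROOFS}\label{app:proofs}

We state two lemmas about a single vote, and deduce the theorems from them in Sections \ref{app:main} and \ref{app:akr}. The lemmas are proved in Section \ref{app:lemmas}, using a linear algebra computation given in Section \ref{app:tech}.

\paragraph{Preliminaries.}
By rescaling, we may take $\sigma=1$. Define
\[
L=\sqrt{2\log d},\quad a=\sqrt r\,L,\quad b=\sqrt{Q_0}\,L,\quad
t=\frac{(L-a)_+}{\gamma},\quad z=t+b .
\]
Thus $\tilde\theta_{\min}=a/\Delta$ and $e^{b^2/2}=88\sqrt2K>124K$. Condition \eqref{eq:snr} becomes
\begin{equation}\label{eq:snr2}
a\ge4b\qquad\text{and}\qquad a\ge\kappa z .
\end{equation}
Note that $\mu\le\kappa\le2$ by \eqref{eq:basic}. For a fixed, nonrandom set $s\subsetneq\cS$, let
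\[
p_i^{(m)}=\Pr\bigl[j^{(m)}(s)=i\bigr],\qquad
q^{(m)}=\sum_{i\in\cS\setminus s}p_i^{(m)} .
\]

\paragraph{Proof outline and lemmas.}
The first lemma says that correct votes are not too rare. The second says that any given wrong vote is much rarer. Both assume $d\ge4$, \eqref{eq:mip} and \eqref{eq:snr2}, and hold for every fixed $s\subsetneq\cS$ and every machine $m$.

\begin{lemma}\label{lem:right}
$q^{(m)}\ge\frac12\Phi^c(t)$.
\end{lemma}

\begin{lemma}\label{lem:wrong}
$p_j^{(m)}\le q^{(m)}/(12K)$ for every $j\notin\cS$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $s\subsetneq\cS$, and let $V_i$ be the number of machines with $j^{(m)}(s)=i$. We have $\Phi^c(t)\ge\frac12\Phi^c((L-a)/\gamma)$, because either the two arguments agree or $t=0$. Lemma \ref{lem:right} and Assumption \ref{as:M} therefore give
\[
\lambda:=\frac1K\sum_m q^{(m)}\ge4\log d .
\]
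By averaging, some $k^*\in\cS\setminus s$ has $\sum_m p_{k^*}^{(m)}\ge\lambda$. By Lemma \ref{lem:wrong}, every $j\notin\cS$ has $\sum_m p_j^{(m)}\le\lambda/12$. Since $s$ is fixed, the votes are independent, and the usual exponential form of Markov's inequality yields
\[
\Pr[V_j\ge V_{k^*}]\le\E\,4^{V_j-V_{k^*}}
=\prod_m\Bigl(1+3p_j^{(m)}-\tfrac34p_{k^*}^{(m)}\Bigr)
\le e^{\lambda/4-3\lambda/4}\le d^{-2}.
\]
There are fewer than $2^Kd$ pairs $(s,j)$. So with probability at least $1-2^K/d$, simultaneously for all $s\subsetneq\cS$, every index with the most votes on input $s$ lies in $\cS\setminus s$. On this event, by induction, each of the $K$ rounds adds a new element of $\cS$. \qed

\subsection{Proof of Theorem \ref{thm:akr}}\label{app:akr}

We may assume $2^{K+1}<d$, as the claim is otherwise empty. In particular $d\ge4$, and by Theorem \ref{thm:main} it suffices to verify \eqref{eq:snr2}.

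The inequality $(4K-1)\mu-2K\mu^2<1$ is the same as $\beta(1-\mu)<1$, and it implies $\beta\gamma<1$. Assumption \ref{as:r} thus leaves two cases:
\[
\text{(i)}\ \ \sqrt r\ge Q_2,
\qquad\qquad
\text{(ii)}\ \ \sqrt r\ge Q_1\ \text{ and }\ 0<1-\beta\gamma\le1 .
\]
We always have $Q_2\ge1/2$, and in case (ii) we have $Q_1\ge\epsilon$. Hence $r\ge\epsilon^2/4$. Choose $d_0(\epsilon)$ so that
\[
\epsilon^2\log d\ge64\log\bigl(88\sqrt2\log_2d\bigr)
\qquad\text{for all } d\ge d_0(\epsilon).
\]
Since $K\le\log_2d$, this gives $r\ge16Q_0$, that is, $a\ge4b$.

It remains to show $a\ge\kappa z$. If $t=0$, then $\kappa z\le2b\le a$. So let $t>0$, in which case $L=a+\gamma t$. Case (i) then rearranges to $a\ge\ell_+z$, as required. Case (ii) rearranges to the first inequality in
\[
z+\beta a\le(1-\epsilon)\sqrt{1-\mu}\,L\le\frac{a+z}{1+\sqrt\nu},
\]
and the second follows from Assumption \ref{as:eps} and $L\le a+z$. Multiplying by $1+\sqrt\nu$ gives $\sqrt\nu\,z\le(1-\beta)a$, and in particular $\beta\le1$. By \eqref{eq:basic}, $\nu/\ell_-^2\le\beta/4$. As $\beta(1-\beta)^2\le4/27$ on $[0,1]$,
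\[
(\kappa z)^2\le25\,\frac{\nu}{\ell_-^2}\,\nu z^2
\le\frac{25}{4}\beta(1-\beta)^2a^2\le a^2 .
\]
This proves \eqref{eq:snr2}. \qed

\subsection{Proofs of Lemmas \ref{lem:right} and \ref{lem:wrong}}\label{app:lemmas}

Fix $s\subsetneq\cS$ and a machine, and drop the superscript $m$. Put
\[
h=|s|,\qquad \eta=\frac{\mu}{1-h\mu},\qquad
u_i=(I-P_s)\tilde x_i,\qquad Z_i=Z_i(y)=\ip{u_i}{y}.
\]
Here $\eta<1$, since $(h+1)\mu\le K\mu<1$. The machine votes for the index with the largest score $|Z_i|$. Let $k\in\cS\setminus s$ maximize $|\tilde\theta_k|$. Negating both $\tilde x_k$ and $\tilde\theta_k$ changes no score, so we assume $\tilde\theta_k>0$.

\begin{lemma}\label{lem:geom}
Under \eqref{eq:mip}, all distinct $i,i'\notin s$ satisfy
\begin{equation}\label{eq:gram}
1-\delta\le\norm{u_i}^2\le1,\qquad
|\ip{u_i}{u_{i'}}|\le\nu,\qquad
|\ip{u_i}{u_{i'}}|\le\eta\norm{u_{i'}}^2 .
\end{equation}
In addition, every $i\notin\cS$ satisfies
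\begin{equation}\label{eq:gap}
\E Z_k-|\E Z_i|\ge a+\frac{h\mu}{\Delta}\,a .
\end{equation}
\end{lemma}

By \eqref{eq:gram}, $\ell_-\le\norm{u_i\pm u_{i'}}\le\ell_+$ for distinct $i,i'\notin s$. These vectors are thus nonzero, so ties between the scores have probability zero.

\begin{proof}[Proof of Lemma \ref{lem:right}]
Let $G=\ip{u_k}{\xi}$. For $i\notin\cS$, write
\[
Z_i=\E Z_i+\rho_iG+W_i,\qquad
\rho_i=\frac{\ip{u_i}{u_k}}{\norm{u_k}^2},\qquad
W_i=\ip{u_i-\rho_iu_k}{\xi}.
\]
The vector $u_i-\rho_iu_k$ is the component of $u_i$ orthogonal to $u_k$. Hence the family $(W_i)$ is independent of $G$, and each $W_i$ is a centered Gaussian of variance at most one. For $d\ge4$, a union bound gives
\[
\Pr\bigl[|W_i|\ge L\text{ for some } i\notin\cS\bigr]
\le\frac{2d\,\phi(L)}{L}=\frac1{\sqrt{\pi\log d}}\le\frac12 .
\]
So with probability at least $\frac12\Phi^c(t)$, we have $G\ge t\norm{u_k}$ and $|W_i|<L$ for all $i\notin\cS$. On this event, Lemma \ref{lem:geom} shows that for all $i\notin\cS$,
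\begin{align*}
Z_k-|Z_i|
&>a+\frac{h\mu}{\Delta}\,a+(1-\eta)\sqrt{1-\delta}\;t-L\\
&\ge(a+\gamma t-L)+\frac{h\mu}{\Delta}(a-\mu t)\ \ge\ 0 .
\end{align*}
The second step uses $\eta-\mu=h\mu^2/(1-h\mu)\le h\mu^2/\Delta$. The last uses the definition of $t$ and $a\ge\kappa z\ge\mu t$. The vote therefore lies in $\cS\setminus s$.
\end{proof}

\begin{remark}
\citet{akr} split the projected noise $(I-P_s)\xi$ along $\tilde x_k$. Those two parts are independent only when $P_s\tilde x_k=0$. Splitting along $u_k$ gives independence in all cases. It replaces $\mu$ by $\eta$, and the second term in \eqref{eq:gap} pays for this.
\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:wrong}]
Fix $j\notin\cS$ and $w\in\{u_j,-u_j\}$. We regard events as sets of responses $y\in\R^n$, and bound the probability of
\[
A=\bigl\{y:\ \ip{w}{y}\ge|Z_i(y)|\ \text{ for all } i\notin s\bigr\}.
\]
The two choices of $w$ together cover the event that the vote is $j$. Let
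\[
v=u_k-w,\qquad D(y)=\ip{v}{y},\qquad g=\E D .
\]
Then $\ell_-\le\norm v\le\ell_+$, and $g\ge a$ by \eqref{eq:gap}. On $A$ we have $D\le0$.

We first discard the responses for which $D$ is unusually small. Let
\[
B=\bigl\{y\in A:\ g-D(y)<z\norm v\bigr\}.
\]
Since $D\sim\mathcal N(g,\norm v^2)$ and $t\ge0$, Lemma \ref{lem:right} gives
\begin{equation}\label{eq:far}
\Pr[A\setminus B]\le\int_t^\infty\phi(x+b)\,dx
\le e^{-b^2/2}\,\Phi^c(t)\le2e^{-b^2/2}q .
\end{equation}

Next we show that
\begin{equation}\label{eq:near}
\Pr[B]\le e^{-b^2/2}(q+p_j).
\end{equation}
We may assume that $B$ contains some point $y$. Then $a\le g-D(y)<z\ell_+$, so the condition $a\ge\kappa z$ forces $a\ge5\nu z/\ell_-$. Put $c=0.9a$, and let $T$ be the reflection in the hyperplane $\{D=c\}$:
\[
Ty=y+\tau v,\qquad \tau=\tau(y)=\frac{2(c-D(y))}{\norm v^2}.
\]
For $y\in B$ we have $c\le c-D(y)<z\norm v$. As $\ell_-\le\norm v\le2$, it follows that
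\begin{equation}\label{eq:tau}
c/2\le\tau\le2z/\ell_- .
\end{equation}

\emph{After reflection, the vote is $k$ or $j$.}
Let $y\in B$. By \eqref{eq:gram},
\[
2\ip{u_k}{v}=\norm v^2+\norm{u_k}^2-\norm w^2\ge\norm v^2-\delta,
\]
and $|\ip{u_i}{v}|\le2\nu$ for every $i\notin s\cup\{j,k\}$. For such $i$, therefore,
\begin{align*}
Z_k(Ty)&=\ip wy+D(y)+\tau\ip{u_k}{v}\ \ge\ \ip wy+c-\tau\delta/2,\\
|Z_i(Ty)|&\le\ip wy+2\nu\tau .
\end{align*}
By \eqref{eq:basic} and \eqref{eq:tau}, $\tau(2\nu+\delta/2)\le\frac94\nu\tau\le\frac92\nu z/\ell_-\le c$. Hence $Z_k(Ty)\ge|Z_i(Ty)|$. Ties have probability zero, so $\Pr[T(B)]\le p_k+p_j\le q+p_j$.

\emph{Reflection increases the density.}
Let $f$ be the density of the response, a Gaussian vector with identity covariance. For $y\in B$,
\[
\log\frac{f(Ty)}{f(y)}
=\tau\bigl(g-D(y)\bigr)-\frac{\tau^2\norm v^2}{2}
=\tau(g-c)\ge0.045\,a^2\ge\frac{b^2}{2},
\]
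where we used \eqref{eq:tau}, $g\ge a$ and $a\ge4b$. Since $T$ preserves Lebesgue measure, $\Pr[T(B)]=\int_Bf(Ty)\,dy\ge e^{b^2/2}\Pr[B]$. This proves \eqref{eq:near}.

Finally, add \eqref{eq:far} and \eqref{eq:near}, and sum over the two choices of $w$. As $e^{b^2/2}>124K$, we obtain $124K\,p_j\le6q+2p_j$. Hence $p_j\le6q/(124K-2)\le q/(12K)$.
\end{proof}

\subsection{Proof of the technical lemma}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Let $\delta_h=h\mu^2/(1-(h-1)\mu)$. Since $h\le K-1$, we have $\delta_h\le\delta$. We claim that
\[
|\ip{\tilde x_i}{P_s\tilde x_{i'}}|\le\delta_h
\qquad\text{for all } i,i'\notin s,\text{ equal or not.}
\]
This is clear if $s=\emptyset$. Otherwise write $P_s\tilde x_{i'}=\sum_{l\in s}\alpha_l\tilde x_l$. Taking the inner product with the column whose coefficient is largest in absolute value gives $\mu\ge(1-(h-1)\mu)\max_l|\alpha_l|$. The claim follows, because its left side is at most $h\mu\max_l|\alpha_l|$.

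Now $\ip{u_i}{u_{i'}}=\ip{\tilde x_i}{\tilde x_{i'}}-\ip{\tilde x_i}{P_s\tilde x_{i'}}$. Thus, for distinct $i,i'\notin s$,
\[
1-\delta_h\le\norm{u_i}^2\le1,\qquad |\ip{u_i}{u_{i'}}|\le\mu+\delta_h .
\]
These bounds imply \eqref{eq:gram}, since
\[
\frac{\mu+\delta_h}{1-\delta_h}=\frac{\mu(1+\mu)}{(1+\mu)(1-h\mu)}=\eta .
\]

For the means, note that $\E Z_i=\sum_{l\in\cS\setminus s}\tilde\theta_l\ip{u_i}{u_l}$ for every $i$, and that $|\tilde\theta_l|\le\tilde\theta_k$ in this sum. Hence, for $i\notin\cS$,
\begin{align*}
\E Z_k-|\E Z_i|
&\ge\tilde\theta_k\bigl[1-\delta_h-(2(K-h)-1)(\mu+\delta_h)\bigr]\\
&=\tilde\theta_k\bigl[\Delta+2h\mu-2(K-h)\delta_h\bigr].
\end{align*}
By \eqref{eq:mip}, $2(K-h)\mu\le1-(h-1)\mu$, and so $2(K-h)\delta_h\le h\mu$. The bracket is thus at least $\Delta+h\mu$. Together with $\tilde\theta_k\ge a/\Delta$, this gives \eqref{eq:gap}.
\end{proof}

\end{document}
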